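\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\title{Clusters and empty cells in rounded location-scale-shape mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet process mixtures of rounded Gaussian or skew-normal kernels give positive probability to every count. We find the limit of their posterior, under the usual conjugate base measure, when the counts are confined to a finite range. The limit is governed by a weighted piercing problem that involves the range and the hyperparameters, but not the true probabilities. Its value enters the exponent of the marginal likelihood and a gamma limit for the probability of an unseen count. Its solutions are the limiting locations of the large clusters, and the number of other clusters has a Poisson limit. A Gaussian component is charged according to its distance from the nearer end of the range, a skew-normal component according to its distance from the farther end. Hence, on any range of at least three positive counts, the Bayes factor favours skewness at a polynomial rate and the clusters are skewed towards the centre, even for symmetric data. If the range starts at zero, skewness makes the charge subpolynomial for almost every true distribution.
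\end{abstract}

\noindent\textbf{Keywords:} Bayes factor; Bernstein--von Mises theorem; Dirichlet process; rounded kernels; skew-normal distribution; structural zeros

\section{Introduction}

A flexible model for a count is obtained by cutting the real line into cells $I_0,I_1,\dots$ and recording the cell in which a latent continuous variable falls. If the latent density is a mixture with kernel $K$, the count has probability mass function
\[
p(j)=\int\!\!\int_{I_j}K(y^*;\theta)\,dy^*\,dP(\theta),\qquad j=0,1,\dots
\]
\citet{cd11} proposed this construction with a Gaussian kernel and a Dirichlet process (DP) prior on $P$. \citet{cs13} replaced the kernel by the skew-normal of \citet{az85}, so that an asymmetric sub-population could be described by one component.

One of their simulations does not fit this motivation. For a \emph{symmetric} distribution on $\{2,3,4\}$, the skew-normal mixture had a smaller Kullback--Leibler error than the Gaussian mixture and occupied more clusters \citep[Table~2, Scenario~5]{cs13}. They point out that this distribution lives on few points. Their application to age at childbirth also concerns a bounded count. So what does a rounded mixture learn when the counts are bounded, and what does it use the shape parameter for?

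The available theory cannot separate the two kernels. The two papers above prove consistency. \citet{cd15} obtain contraction rates for rounded mixtures, and \citet{np18} reach $n^{-1/2}$ up to logarithms on a fixed finite support, for Gaussian mixtures with a common scale. The sensitivity of the clusters of a rounded mixture to the prior is studied numerically by \citet{cp17}. For other kernels, \citet{mh14} and \citet{al23} study consistency of the number of clusters. For data from a finite location mixture, \citet{as26} bounds the marginal likelihood from below and shows that, for a large DP precision, the number of clusters grows like $\log n$. At a boundary point of a finite-dimensional model, \citet{bg14} obtain normal and gamma posterior limits, assuming that the prior density behaves like a given power. Here the prior on the cell probabilities is known only implicitly. Finding its boundary behaviour is the main difficulty, and that behaviour is not always a pure power.

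We determine the exponent of the marginal likelihood, the limit law of the posterior, the constant in the predictive loss and the limiting clusters. To our knowledge these results are also new for the Gaussian kernel.

The mechanism is as follows. After $n$ observations, a large cluster can put mass of order at most $1/n$ on the empty cells. This forces its scale to zero, so it can serve only one cell or two adjacent cells. Each narrow component is expensive under the base measure, as \citet{cb17} observed in density estimation, and the posterior chooses the cheapest set of components that serves all the occupied cells. Skewness lowers the price because it shortens one tail at almost no cost.

The proofs use the exponential tilting of the gamma process that underlies the identity of \citet{cr90}; see \citet{ja05}. The resulting picture of a few large atoms resembles the principle of several big jumps for heavy tails \citep{rbz19}.

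Section~2 describes the models and the piercing problem. Section~3 states the limit theorems, Section~4 works out examples, and Section~5 discusses the scope of the results. The proofs are in the Appendix.

\section{Models}

\subsection{The skew-normal distribution}

Let $Z$ have density $f_\lambda(z)=2\phi(z)\Phi(\lambda z)$ and distribution function $F_\lambda$. The skew-normal law with parameter $\theta=(\xi,\omega,\lambda)$ is the law of $\xi+\omega Z$. The density $f_\lambda$ is log-concave, $|Z|$ is half-normal, and $-Z$ has density $f_{-\lambda}$. The usual expression of $F_\lambda$ through the function of \citet{ow56} can be written as
\begin{equation}\label{owen}
1-F_\lambda(z)=\frac1\pi\int_{-\lambda}^\infty\frac{e^{-z^2(1+u^2)/2}}{1+u^2}\,du,\qquad z\ge0 .
\end{equation}

\subsection{Rounded mixtures and bounded counts}

Fix thresholds $-\infty=a_0<a_1<\cdots$ tending to infinity. Put $I_j=(a_j,a_{j+1}]$ and $p_\theta(j)=\Pr(\xi+\omega Z\in I_j)$. The prior of \citet{cs13} is
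\begin{equation}\label{model}
\begin{gathered}
p=\int p_\theta\,dP(\theta),\qquad P\sim DP(\alpha P_0),\\
P_0=N(\xi;\xi_0,\kappa\omega^2)\times\Ga(\omega^{-2};a,b)\times N(\lambda;0,\psi_0),
\end{gathered}
\end{equation}
where $b$ is a rate parameter. The choice $\psi_0=0$ gives the rounded Gaussian mixture. All hyperparameters are fixed unless stated otherwise.

The data $y_1,y_2,\dots$ are independent draws from $p_0$, whose support $S$ consists of $m\ge1$ consecutive integers. Let $n_j$ be the number of times $j$ occurs among the first $n$ observations. Write $(A,B]=\bigcup_{j\in S}I_j$, so that $A=-\infty$ exactly when $0\in S$. A threshold in $(A,B)$ is called \emph{inner}. Finally, let
\[
\ell(\theta)=p_\theta(S^c),\qquad \mu=\int\log\{1/\ell(\theta)\}\,dP_0(\theta).
\]
Lemma~\ref{kernel} shows that $\mu$ is finite.

\subsection{A piercing problem}

Let $Q(\xi)=2b+(\xi-\xi_0)^2/\kappa$. We define a cost $\rho$ and a speed $v_n$ in three cases.
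\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}\hline
Case & Kernel and range & Cost $\rho(\xi)$ & Speed $v_n$\\ \hline
G & $\psi_0=0$ & $Q(\xi)/\min(\xi-A,B-\xi)^2$ & $\log n$\\
SN & $\psi_0>0$, $0\notin S$ & $Q(\xi)/\max(\xi-A,B-\xi)^2$ & $\log n$\\
SN$_0$ & $\psi_0>0$, $0\in S$ & $\{2Q(\xi)/\psi_0\}^{1/2}/(B-\xi)$ & $(\log n)^{1/2}$\\ \hline
\end{tabular}
\end{center}
In each case $\rho$ extends to a continuous map from the compact interval $[A,B]\subset[-\infty,\infty)$ to $(0,\infty]$.

A finite set $D\subset[A,B]$ is \emph{piercing} if it meets $[a_j,a_{j+1}]$ for every $j\in S$. Define
\begin{equation}\label{pierce}
\Lambda=\min_{D\text{ piercing}}\ \sum_{\xi\in D}\rho(\xi),\qquad
\bar\Lambda=\begin{cases}\Lambda&\text{in cases G and SN},\\ 0&\text{in case SN}_0,\end{cases}
\end{equation}
and call the minimizers \emph{optimal sets}. The minimum is attained, by compactness.

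Each point of an optimal set has a \emph{private} cell, which no other point of the set meets. Each such point is also either an inner threshold or a minimizer of $\rho$ over a closed cell. Since $\rho$ takes every value finitely often, there are finitely many optimal sets. They have between $\lceil m/2\rceil$ and $m$ points.

\section{Marginal likelihood and posterior limits}

In cases G and SN, the results of this section hold for \emph{every} $p_0$ with support $S$. In case SN$_0$ they hold for \emph{Lebesgue-almost every} such $p_0$, and Section~\ref{exception} shows that exceptions exist. The three theorems hold for almost all data sequences.

\begin{theorem}\label{evidence}
The marginal likelihood $M_n$ of $y_1,\dots,y_n$ under \eqref{model} satisfies
\[
\log M_n=\sum_{j\in S}n_j\log\frac{n_j}{n}-\Big(\frac{m-1}{2}+\alpha\Big)\log n-\{\Lambda+o(1)\}v_n .
\]
\end{theorem}

The constant $\Lambda$ also governs prediction. Let $\hat p_n$ be the posterior mean of $p$, and read $\Ga(0,1)$ as a point mass at zero.

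\begin{theorem}\label{bvm}
The posterior law of
\[
\Big(\big(\sqrt n\{p(j)-n_j/n\}\big)_{j\in S},\ n\,p(S^c)\Big)
\]
converges weakly to $N\{0,\operatorname{diag}(p_0)-p_0p_0^T\}\otimes\Ga(\alpha+\bar\Lambda,1)$. Moreover,
\[
\hat p_n(j)=\frac{n_j}n+o(n^{-1/2})\quad(j\in S),\qquad \hat p_n(S^c)=\frac{\alpha+\bar\Lambda+o(1)}{n}.
\]
\end{theorem}

A cluster is the set of observations allocated to one atom of $P$. We call it \emph{large} if it has more than $\sqrt n$ members.

\begin{theorem}\label{clusters}
With posterior probability tending to one, the large clusters, with parameters $(\xi_i,\omega_i,\lambda_i)$, can be matched one to one with the points $\xi_i^*$ of an optimal set so that the following hold.
\begin{itemize}
\item[(i)] Each large cluster has size of order $n$, and $\xi_i\to\xi_i^*$.
\item[(ii)] In cases G and SN, $\omega_i^2\sim Q(\xi_i)/\{2\rho(\xi_i)\log n\}$.
\item[(iii)] In case SN, if $\xi_i^*\ne(A+B)/2$, then $\lambda_i$ has the sign of $(A+B)/2-\xi_i^*$, and
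\[
(1+\lambda_i^2)^{1/2}\ge\{1-o(1)\}\,\frac{\max(\xi_i-A,B-\xi_i)}{\min(\xi_i-A,B-\xi_i)} .
\]
\item[(iv)] In case SN$_0$, $\omega_i^2\sim Q(\xi_i)/\{\rho(\xi_i)v_n\}$ and $\lambda_i\sim-\{\psi_0\rho(\xi_i)v_n\}^{1/2}$.
\end{itemize}
The posterior law of the number of other clusters converges to the Poisson law with mean $\alpha\mu$, and their total size is bounded in posterior probability.
\end{theorem}

When the optimal set is unique, the limiting number and locations of the large clusters therefore depend on $p_0$ only through its support.

We now compare the two kernels, with the same $\alpha,a,b,\xi_0$ and $\kappa$. Let $\Delta$ be the Gaussian value of $\bar\Lambda$ minus the skew-normal value.

\begin{corollary}\label{compare}
The Bayes factor of the skew-normal mixture against the Gaussian mixture is almost surely $n^{\Delta+o(1)}$. For either kernel,
\[
n\,KL(p_0,\hat p_n)=\frac12\sum_{j\in S}\frac{\{n_j-np_0(j)\}^2}{np_0(j)}+\alpha+\bar\Lambda+o_P(1).
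\]
Thus the skew-normal mixture reduces the loss by $\{\Delta+o_P(1)\}/n$. We always have $\Delta\ge0$, and $\Delta>0$ if $m\ge3$ or $0\in S$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{evidence}. For the second, write $KL(p_0,\hat p_n)=-\log\hat p_n(S)+KL\{p_0,\hat p_n(\cdot\mid S)\}$, and use Theorem~\ref{bvm} and a Taylor expansion.

If $0\in S$, then $\Delta$ is the Gaussian $\Lambda$, which is positive. If $0\notin S$, the skew-normal cost is strictly below the Gaussian cost except at the midpoint, where they agree. When $m\ge3$, every piercing set contains a point other than the midpoint.
\end{proof}

In their computations, \citet{cs13} give $\alpha$ a gamma prior. This removes the small clusters but leaves $\Lambda$ unchanged.

\begin{corollary}\label{hyper}
If $\alpha\sim\Ga(a_\alpha,b_\alpha)$, then Theorems~\ref{evidence}--\ref{clusters} and Corollary~\ref{compare} hold with $\alpha$ replaced by zero. In particular, all clusters are large with posterior probability tending to one.
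\end{corollary}

\section{Applications}

\subsection{A symmetric distribution on three counts}

Let $p_0=(0.2,0.6,0.2)$ on $\{2,3,4\}$, as in the scenario mentioned in the Introduction. Take $a_j=j-1/2$ for $j\ge1$, so that the problem is symmetric. For both kernels take $b=1/2$, $\xi_0=3$ and $\kappa=0.4$, the last two being the mean and variance of $p_0$.

With $u=|\xi-3|$, the Gaussian cost is $(1+2.5u^2)/(1.5-u)^2$ and the skew-normal cost is $(1+2.5u^2)/(1.5+u)^2$. Both increase for $u\ge1/2$, so the optimal set is $\{2.5,3.5\}$ for both kernels. This gives
\[
\Lambda=13/4\quad\text{(Gaussian)},\qquad \Lambda=13/16\quad\text{(skew-normal)}.
\]
The Bayes factor in favour of skewness is $n^{39/16+o(1)}$. With a gamma prior on $\alpha$, the Gaussian mixture asymptotically gives four times as much predictive probability to the impossible counts. The two skew-normal clusters are skewed towards each other, with $|\lambda_i|\ge\sqrt3-o(1)$.

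\subsection{A better fit with more clusters}

Let $S$ consist of two positive counts with cells of unit length, and let $\xi_0$ be their common threshold. The Gaussian optimal set is $\{\xi_0\}$, with $\Lambda=2b$.

The skew-normal cost at distance $u$ from $\xi_0$ is $(2b+u^2/\kappa)/(1+u)^2$, which is smallest at $u=\min(2b\kappa,1)$. If $2b\kappa<1$, the best two points cost $4b/(1+2b\kappa)>2b$, and the optimal set is again $\{\xi_0\}$. If $2b\kappa>1$, the optimal set is $\{A,B\}$, and $\Lambda=b+1/(2\kappa)<2b$. In this regime the skew-normal mixture predicts better and uses twice as many large clusters, whatever the two true probabilities are.

\subsection{An exceptional distribution}\label{exception}

Let $0\in S$ and $m\ge4$. Let $p_0$ be the rounded law of $\xi-\omega|Z|$, where $\xi=B-h$ is the midpoint of the last cell. Suppose that one atom has weight at least $1-1/n$, location and scale within $n^{-1/2}$ of $(\xi,\omega)$, and shape below $-\omega(3\log n)^{1/2}/h$. By \eqref{owen}, we then have $p(S^c)=O(1/n)$ and $p(j)=p_0(j)+O(n^{-1/2})$.

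This event has prior probability at least $n^{-\alpha-1-3\omega^2/(2\psi_0h^2)+o(1)}$. On it the likelihood is almost surely $n^{o(1)}\prod_j(n_j/n)^{n_j}$, by the law of the iterated logarithm. So the formula of Theorem~\ref{evidence} fails at this $p_0$ when $\psi_0>3\omega^2/h^2$.

\section{Discussion}

For bounded counts, the empty cells determine the limiting clusters of a rounded mixture. A large Bayes factor for the skew-normal kernel, or clusters with shapes far from zero, need not indicate asymmetric sub-populations. The shape parameter does improve prediction, and Corollary~\ref{compare} gives the size of the gain. The hyperparameters $b$, $\kappa$ and $\xi_0$ remain in the limit through \eqref{pierce}.

The approach to these limits may be very slow, since the scales shrink only as a power of $\log n$. The theorems should not be used as numerical approximations for small samples, or for wide ranges such as ages at childbirth. In particular, they do not explain the different numbers of clusters reported for the three-point example at $n\le200$. We have not treated supports with gaps or data-dependent hyperparameters, nor determined how the posterior chooses among tied optimal sets.

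\section*{Appendix}

Put $L=\log n$ and $\delta=\exp(-L^{1/3})$. We fix a data sequence for which $|n_j-np_0(j)|\le\sqrt nL$ eventually, and take $n$ large. The letters $c$ and $C$ denote positive constants that may change from line to line. An event is \emph{negligible} if its posterior probability is $O\{\exp(-L^{2/5})\}$.

We use $\tau=\omega^{-2}$ in place of $\omega$. Under $P_0$ the density of $(\xi,\tau)$ is proportional to $\tau^{a-1/2}e^{-\tau Q(\xi)/2}$. The \emph{energy}
\[
H(\theta)=\tau Q(\xi)/2+\lambda^2/(2\psi_0),
\]
with the last term omitted in case G, has a gamma law with unit rate.

\subsection*{Estimates for the kernel}

For $\xi\in(A,B)$, with $\lambda_\pm=\max(\pm\lambda,0)$, let
\[
R(\theta)=\frac\tau2\min\big\{(\xi-A)^2(1+\lambda_+^2),\ (B-\xi)^2(1+\lambda_-^2)\big\}.
\]
The definition of $\rho$ and the arithmetic-geometric mean inequality give
\begin{equation}\label{energy}
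\begin{aligned}
&H\ge\tau Q/2\ge\rho(\xi)R&&\text{in cases G and SN},\\
&H+1/(2\psi_0)\ge\{\tau Q(1+\lambda^2)/\psi_0\}^{1/2}\ge\rho(\xi)R^{1/2}&&\text{in case SN}_0 .
\end{aligned}
\end{equation}

\begin{lemma}\label{kernel}
\begin{itemize}
\item[(a)] If $\xi\notin(A,B)$, then $\ell\ge c/(1+|\lambda|)$. If $\xi\in(A,B)$, then
\[
\frac{c\,e^{-R}}{(1+|\lambda|)(1+R)}\le\ell\le2e^{-R}.
\]
In particular, $\log(1/\ell)\le C(1+H)^2$.
\item[(b)] We have $|f_\lambda'/f_\lambda|(z)\le C(1+\lambda^2)(1+|z|)$. If $q(h)=\Pr(Z+h\in E)$ for a Borel set $E$, then $|q'|\le C(1+\lambda^2)\,q\log(e/q)$.
\item[(c)] $F_\lambda(1-F_\lambda)/f_\lambda\le C$, uniformly in $\lambda$.
\item[(d)] Let $\theta_n$ and $\theta_n'$ have locations in $(A,B)$ and the same shape $\lambda_n=O(L)$, and let $R(\theta_n)/L\to1$. Suppose that passing from $\theta_n$ to $\theta_n'$ multiplies $\tau(B-\xi)^2$, and $\tau(\xi-A)^2$ if it is finite, by factors $1-\{s+o(1)\}/L$. Then $\ell(\theta_n')/\ell(\theta_n)\to e^s$.
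\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $r=z^2(1+\lambda_-^2)/2$. The right side of \eqref{owen} is at most $e^{-r}$. For a lower bound, restrict the integral to the interval of length $(1+\lambda_-^2)^{1/2}/(1+r)$ starting at $\lambda_-$. There $z^2(1+u^2)/2\le r+3$ and $1+u^2\le4(1+\lambda_-^2)$, so
\begin{equation}\label{tail}
1-F_\lambda(z)\ge c\,e^{-r}/\{(1+|\lambda|)(1+r)\}.
\end{equation}
Apply these bounds to both tails, using $z=0$ if $\xi\notin(A,B)$. The last claim follows from $(B-\xi)^2\le CQ(\xi)$.

(b) The first bound follows from $\phi(u)/\Phi(u)\le C(1+|u|)$. For the second, differentiate under the integral. Jensen's inequality bounds the conditional mean of $|Z|$, given an event of probability $q$, by $\log(Ee^{|Z|}/q)$.

(c) By log-concavity, $F_\lambda/f_\lambda$ increases and $(1-F_\lambda)/f_\lambda$ decreases. The ratio is therefore at most $1/\{2f_\lambda(z_0)\}$, where $z_0$ is the median. For $\lambda\ge0$ we have $z_0\in[0,1]$, so $f_\lambda(z_0)\ge\phi(1)$. The case $\lambda<0$ is symmetric.

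(d) By \eqref{owen}, the function $t\mapsto L^{-1}\log\ell(\xi_n,t\tau_n,\lambda_n)$ is convex. By (a) it converges to $-t$ for every $t>0$. Hence its derivative converges to $-1$ locally uniformly. This proves the claim when the two factors are equal. The general case follows because each tail is monotone in its standardized distance.
\end{proof}

Let $h_n=L^2$ in cases G and SN, and $h_n=L^{3/5}$ in case SN$_0$. By part (a), if $\ell\le n^{-1/4}L^{O(1)}$ and $H\le h_n$, then
\begin{equation}\label{narrow}
\xi\in(A,B),\qquad R\ge L/5,\qquad \tau(1+|\xi|)^2\ge cL^{2/5}.
\end{equation}
For any fixed $c'>0$, such a kernel puts mass $o(\delta^2)$ at distance more than $c'(1+|\xi|)$ from $\xi$.

\subsection*{A Poisson representation}

Write $P=W/|W|$, where the atoms $(w,\theta)$ of $W$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,P_0(d\theta)$. The total mass $|W|\sim\Ga(\alpha,1)$ is independent of $P$. Put
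\[
T_j=\sum w\,p_\theta(j)\quad(j\in S),\qquad X=\sum w\,\ell(\theta),
\]
where the sums run over the atoms. Frullani's integral gives $E\exp(\sum_jT_j)=e^{\alpha\mu}$. Tilting by $\exp(\sum_jT_j-\alpha\mu)$ produces the law $P^*$ of a Poisson process with intensity
\[
\nu(dw,d\theta)=\alpha w^{-1}e^{-w\ell(\theta)}\,dw\,P_0(d\theta).
\]
Define
\[
g_n(T)=\prod_{j\in S}\frac{T_j^{n_j}e^{-T_j}}{\Gamma(n_j)},\qquad Z_n=E^*g_n(T),\qquad d\Pi_n=Z_n^{-1}g_n(T)\,dP^* .
\]
The product $\prod_jT_j^{n_j}$ is $|W|^n$ times the likelihood. So under $\Pi_n$ the measure $P$ has its posterior law, and $|W|\sim\Ga(\alpha+n,1)$ is independent of $P$. Also, by Stirling's formula,
\begin{equation}\label{MZ}
M_n=e^{\alpha\mu}Z_n\frac{\Gamma(\alpha)\prod_j\Gamma(n_j)}{\Gamma(\alpha+n)}\asymp Z_n\,n^{-(m-1)/2-\alpha}\prod_j(n_j/n)^{n_j}.
\end{equation}

Call an atom \emph{heavy} if $w>n^{1/4}$, and \emph{light} otherwise. Let $\cH$ be the total energy of the heavy atoms and $U$ the total weight of the light atoms. Under $P^*$,
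\begin{equation}\label{mom}
X\sim\Ga(\alpha,1),\qquad E^*\exp(n^{-1/4}U)\le C,\qquad \int_{w>1}e^{sH}d\nu<\infty\quad(s<1).
\end{equation}
The first two facts follow from the Laplace functional. The third follows from $\int_1^\infty w^{-1}e^{-w\ell}dw\le1+\log(1/\ell)$ and Lemma~\ref{kernel}(a).

\subsection*{Integrating out the likelihood}

A \emph{configuration} is a list of $k$ atoms with labels $J_1,\dots,J_k$. Each label consists of one element or two consecutive elements of $S$, and the labels cover $S$. Write $x_i=w_i\ell(\theta_i)$ and $H_i=H(\theta_i)$. We use the following coordinates.
\begin{itemize}
\item If $J_i=\{j\}$, replace $w_i$ by $u_{ij}=\log w_i$.
\item If $J_i=\{j,j+1\}$, call the atom \emph{split}. Put $z_i=(a_{j+1}-\xi_i)\sqrt{\tau_i}$ and replace $(w_i,\xi_i)$ by
\[
u_{ij}=\log\{w_iF_{\lambda_i}(z_i)\},\qquad u_{i,j+1}=\log[w_i\{1-F_{\lambda_i}(z_i)\}].
\]
\end{itemize}
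Take the prior of $\lambda$ and Lebesgue measure in the other coordinates as reference measure. The density of $\nu$ is then a constant times
\begin{equation}\label{density}
e^{-x}\tau^{a-1/2}e^{-\tau Q/2}\quad\text{or}\quad
e^{-x}\tau^{a-1}e^{-\tau Q/2}\,\frac{F_\lambda(z)\{1-F_\lambda(z)\}}{f_\lambda(z)},
\end{equation}
for an unsplit and a split atom respectively.

Define $\sigma_j$ by $n_je^{\sigma_j}=\sum_{i:j\in J_i}e^{u_{ij}}$. The \emph{slab} is the set of configurations with $\sigma\in[-\delta,\delta]^S$. The \emph{fibre} through a configuration in the slab consists of its translates $u_{ij}\mapsto u_{ij}+s_j$, $s\in\mathbb R^S$, that stay in the slab. A fibre is parametrized by $\sigma\in[-\delta,\delta]^S$.

A configuration is \emph{regular} if $k$, $H_i$, $x_i$ and $\delta^{-2}p_{\theta_i}(J_i^c)$ are bounded by a fixed power of $L$. Its contribution to $T_j$ is
\begin{equation}\label{remainder}
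T_j^1=n_je^{\sigma_j}+\sum_i\pm\,w_iq_{ij},
\end{equation}
where $q_{ij}$ is the probability under $\theta_i$ of a fixed set of cells outside $J_i$. The signs depend only on the labels.

\begin{lemma}\label{fibre}
The following hold uniformly over fibres containing a regular configuration, and over $T^0\in[0,n^{1/3}]^S$. Along a fibre, $H_i$, $\log w_i$, $\log x_i$ and $\xi_i\sqrt{\tau_i}$ vary by at most $\delta L^{O(1)}$. If $F$ is a union of such fibres, then
\begin{equation}\label{integrate}
\int_Fg_n(T^1+T^0)\,d\nu^k=\{1+o(1)\}(2\delta)^{-m}\nu^k(F).
\end{equation}
Under the measure $g_n(T^1+T^0)\,d\nu^k$, the conditional law of $T^1+T^0$ given the fibre has density at most $1+o(1)$ with respect to $\bigotimes_j\Ga(n_j,1)$.
\end{lemma}

\begin{proof}
Along a fibre, $\tau_i$ and $\lambda_i$ are constant, as are the locations of the unsplit atoms. The derivatives of $\log w_i$ in $\sigma$ are bounded. For a split atom, $u_{ij}-u_{i,j+1}$ is the logit of $F_{\lambda_i}(z_i)$, so the derivatives of $z_i$ are bounded by Lemma~\ref{kernel}(c). It follows that $\xi_i\sqrt{\tau_i}$ varies by $O(\delta)$ and $H_i$ by $\delta L^{O(1)}$.

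We have $z_i^2+\lambda_i^2\le CH_i$. By \eqref{tail} and Lemma~\ref{kernel}(a), the quantities $F_{\lambda_i}(z_i)$, $1-F_{\lambda_i}(z_i)$, $\ell(\theta_i)$ and $p_{\theta_i}(J_i^c)\ge\ell(\theta_i)$ are all at least $\exp(-L^{O(1)})$. By Lemma~\ref{kernel}(b), their logarithms and $\log f_{\lambda_i}(z_i)$ vary by $\delta L^{O(1)}$. Thus the whole fibre is regular. By \eqref{density}, the density of $\nu^k$ is constant on it up to a factor $1+o(1)$.

Lemma~\ref{kernel}(b) also bounds the derivatives of $q_{ij}$ by $\delta^2L^{O(1)}$. Since $\sum_iw_i=\sum_jn_je^{\sigma_j}\le2n$, equation \eqref{remainder} shows that
\[
\sigma\longmapsto\big(\log\{(T_j^1+T_j^0)/n_j\}\big)_{j\in S}
\]
differs from the identity by $o(\delta)$ in $C^1$ norm. This map is therefore injective on the cube, its Jacobian is $1+o(1)$, and its image contains $[-\delta/2,\delta/2]^S$.

As a function of $\log T$, $g_n(T)$ is the joint density of the logarithms of independent $\Ga(n_j,1)$ variables. Since $\delta\sqrt n\to\infty$, we get $\int g_n\,d\sigma=1+o(1)$ on each fibre, and the last assertion follows. For each $j$, replacing $(u_{ij})_i$ by $\sigma_j$ and the differences from one chosen $u_{ij}$ has unit Jacobian. Fubini's theorem now gives \eqref{integrate}.
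\end{proof}

\subsection*{Configurations of least energy}

\begin{lemma}\label{least}
Consider a sequence of finite lists of heavy atoms with
\[
\sum_iH_i\le\{\Lambda+o(1)\}v_n,\quad x_i\le L^{O(1)},\quad\sum_iw_i\le2n,\quad\sum_iw_ip_{\theta_i}(j)\ge cn\ \ (j\in S).
\]
Every subsequence has a further subsequence along which the $\xi_i$ converge to distinct points $\xi_i^*$ that form an optimal set, and
\[
w_i\ge cn,\qquad H_i/v_n\to\rho(\xi_i^*),\qquad R(\theta_i)/L\to1,\qquad\sum_i\frac{\tau_iQ(\xi_i)}{2L}\to\bar\Lambda .
\]
Assertions (ii)--(iv) of Theorem~\ref{clusters} hold along this subsequence.
\end{lemma}

\begin{proof}
By \eqref{narrow} and \eqref{energy}, every atom has energy at least $cv_n$. So the number of atoms is bounded. Pass to a subsequence along which this number is constant, the locations converge in $[A,B]$, and each $j\in S$ has a fixed index $i(j)$ with $w_{i(j)}p_{\theta_{i(j)}}(j)\ge cn$.

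The atom $i(j)$ gives probability at least $c$ to $I_j$. Its distance from $I_j$ is thus $O(\tau^{-1/2})$, which is $o(1+|\xi|)$ by \eqref{narrow}. Hence its limit lies in $[a_j,a_{j+1}]$. It also has $\ell\le n^{-1+o(1)}$, so $R\ge\{1-o(1)\}L$ by Lemma~\ref{kernel}(a).

The limits of the atoms $i(j)$ form a piercing set. By \eqref{energy}, these atoms alone have total energy at least $\{\Lambda-o(1)\}v_n$. Consequently there are no other atoms, the limits are distinct and form an optimal set, and $R/L\to1$. Moreover, the two sides of each inequality in \eqref{energy} have ratio tending to one.

In cases G and SN this gives $\tau Q/2\sim\rho L$, which is (ii). In case SN it also gives $2R/\tau\sim\max(\xi-A,B-\xi)^2$, which implies (iii). In case SN$_0$ it gives $\tau Q\sim\lambda^2/\psi_0\sim\rho v_n$ and $1+\lambda_-^2\sim1+\lambda^2$, which is (iv).
\end{proof}

\subsection*{Proof of Theorem~\ref{evidence}}

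By \eqref{MZ}, we must show that $\log Z_n\sim-\Lambda v_n$.

\emph{Step 1: the lower bound.} Take an optimal set $\{\xi_1^*,\dots,\xi_k^*\}$ and assign each cell to one point that meets it. This gives disjoint nonempty labels. For a split atom put $\xi^\circ=\xi_i^*$. For an unsplit atom take $\xi^\circ$ in the open cell, with $\rho(\xi^\circ)<\rho(\xi_i^*)+\epsilon$. Choose $(\tau^\circ,\lambda^\circ)$ as follows.
\begin{itemize}
\item In cases G and SN, put $\tau^\circ=(2+\epsilon)L\rho(\xi^\circ)/Q(\xi^\circ)$. In case G take $\lambda^\circ=0$. In case SN take a fixed $\lambda^\circ$ that gives $\rho R=\tau Q/2$ at $\xi^\circ$; any sufficiently large shape directed towards the farther end does so.
\item In case SN$_0$, take $\lambda^\circ<0$ with $\tau^\circ(B-\xi^\circ)^2(\lambda^\circ)^2=(2+\epsilon)L$ and $\tau^\circ Q(\xi^\circ)=(\lambda^\circ)^2/\psi_0$.
\end{itemize}
Let $F$ be the part of the slab where each $\tau_i$, each $\lambda_i$ and each unsplit $\xi_i$ is within a small fixed distance of its chosen value. This is a union of fibres.

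For a split atom in $F$, the value $F_{\lambda_i}(z_i)$ stays away from $0$ and $1$, so $z_i=O(1)$ and $\xi_i\to\xi^\circ$. Hence on $F$ we have $R(\theta_i)\ge L$, $x_i\le C$ and $\sum_iH_i\le(\Lambda+C\epsilon)v_n$. The configurations are regular and their atoms are heavy. By \eqref{density},
\[
\nu^k(F)\ge\delta^mL^{-C}\exp\{-(\Lambda+C\epsilon)v_n\}.
\]
Under $P^*$ the heavy and light atoms are independent, $\nu(w>n^{1/4})\to0$, and $P^*(U\le n^{1/3})\to1$. Apply \eqref{integrate} with $T^0$ the contribution of the light atoms. Since $\epsilon$ is arbitrary, for every $p_0$,
\begin{equation}\label{lower}
Z_n\ge\exp[-\{\Lambda+o(1)\}v_n].
\end{equation}

\emph{Step 2: crude localization.} We always have $g_n\le n^{m/2}$, and $g_n\le e^{-cL^2}$ if $|T_j-n_j|>\sqrt nL$ for some $j$. By \eqref{mom}, \eqref{lower} and exponential Markov inequalities, the event
\begin{equation}\label{crude}
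\max_j|T_j-n_j|\le\sqrt nL,\qquad X\le L^2,\qquad\cH\le L^2,\qquad U\le n^{1/3}
\end{equation}
has $\Pi_n$-probability $1-O(e^{-cL^2})$. Let $G_n$ be its intersection with $\{\cH\le h_n\}$.

\emph{Step 3: the complement of $G_n$ is negligible.} Only case SN$_0$ needs an argument, and this is the only step that excludes any $p_0$. Let $N$ be the power of two with $N\le n<2N$, and put $l=\log N$. Let $E_N$ be the set of measures $P=\sum_h\pi_h\delta_{\theta_h}$ such that
\[
p(S^c)\le l^3/N,\qquad\sum_{h:\pi_h>N^{-4/5}}H(\theta_h)>l^{3/5}.
\]
Let $E_N(p_0)$ be the subset on which $\max_{j\in S}|p(j)-p_0(j)|\le l^2/\sqrt N$. If \eqref{crude} holds and $\cH>L^{3/5}$, then $P\in E_N(p_0)$.

Write $\Pi$ for the DP prior. Under $P^*$, the law of $P$ has density $e^{-\alpha\mu}p(S^c)^{-\alpha}$ with respect to $\Pi$, and $|W|$ given $P$ is $\Ga\{\alpha,p(S^c)\}$. For $P\in E_N$ we thus have $|W|>N^{4/5}$ with conditional probability at least $1/2$. By \eqref{mom},
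\[
\Pi(E_N)\le C(l^3/N)^\alpha\,P^*\Big(\sum_{w>1}H>l^{3/5}\Big)\le C(l^3/N)^\alpha e^{-l^{3/5}/2}.
\]
By Fubini's theorem, $\int\Pi\{E_N(p_0)\}\,dp_0\le C(l^2/\sqrt N)^{m-1}\Pi(E_N)$. Apply Markov's inequality and the Borel--Cantelli lemma along the powers of two. For almost every $p_0$ and all large $N$, we obtain
\[
\Pi\{E_N(p_0)\}\le N^{-\alpha-(m-1)/2}e^{-l^{3/5}/3}.
\]
The likelihood is at most $\prod_j(n_j/n)^{n_j}$. So \eqref{MZ} and \eqref{lower} bound the posterior probability of $E_N(p_0)$ by $\exp(-L^{3/5}/4)$.

\emph{Step 4: the upper bound.} On $G_n$ every heavy atom satisfies \eqref{narrow}. Each has energy at least one, so there are at most $L^2$ of them. Label each by the two cells adjacent to its nearest inner threshold, or by $S$ if $m=1$. All other inner thresholds are at distance at least $c(1+|\xi_i|)$, so $p_{\theta_i}(J_i^c)\le\delta^2$. By \eqref{crude} and \eqref{remainder}, the labels cover $S$, and the heavy atoms form a regular configuration in the slab.

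Condition on the light atoms and sum over the number $k$ of heavy atoms and over the at most $(2m)^k$ labellings. For $0<s<1$, Lemma~\ref{fibre} and \eqref{mom} give
\begin{align}
E^*[g_n;\,G_n,\ \cH>h]
&\le\frac{2}{(2\delta)^{m}}\sum_k\frac{(2m)^k}{k!}\,\nu^k\Big(\min_iw_i>1,\ \sum_iH_i>h-1\Big)\notag\\
&\le C_s\,\delta^{-m}e^{-sh}.\label{upper}
\end{align}
Note that $\log(1/\delta)=o(v_n)$. Taking $s$ close to one and using \eqref{lower}, we see that $\{\cH>(\Lambda+\eta)v_n\}$ is negligible for every $\eta>0$.

Lemma~\ref{least} then shows that $\cH/v_n\to\Lambda$ in $\Pi_n$-probability. So, for $h=(\Lambda-\eta)v_n$, the left side of \eqref{upper} is eventually at least $Z_n/2$. Letting $s\uparrow1$ and $\eta\downarrow0$ completes the proof. \qed

\subsection*{Proof of Theorems~\ref{bvm} and~\ref{clusters}}

\emph{Step 1: reduction to one optimal set.} Choose $\eta_n\downarrow0$ so slowly that $\eta_nv_n\to\infty$, the event $\{\cH>(\Lambda+\eta_n)v_n\}$ is negligible, and, for $k\le m$,
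\begin{equation}\label{slow}
\nu^k\Big\{\min_iw_i>1,\ \sum_iH_i>(\Lambda+\eta_n)v_n\Big\}=o\big(\delta^mZ_ne^{-L^{2/5}}\big).
\end{equation}
For each fixed $\eta$ these requirements hold by \eqref{mom}, \eqref{lower} and \eqref{upper}, so a diagonal argument provides $\eta_n$.

Give the finitely many points $\xi^*$ of the optimal sets disjoint closed interval neighbourhoods in $[A,B]$, each containing no inner threshold other than $\xi^*$. For an optimal set $D=\{\xi_1^*<\dots<\xi_k^*\}$, use the labels $J_i=\{j\in S:\xi_i^*\in[a_j,a_{j+1}]\}$. For $r=1,2,3$, let $\cC_r$ be the part of the slab where each $\xi_i$ lies in the neighbourhood of $\xi_i^*$ and
\[
\sum_iH_i\le(\Lambda+r\eta_n)v_n,\qquad \max_ix_i\le L^{1+r}.
\]
Each atom has a private cell, so $w_i\ge cn$ on $\cC_r$. By \eqref{narrow} these configurations are regular. By \eqref{remainder} they satisfy the hypotheses of Lemma~\ref{least}. Its conclusions therefore hold uniformly on $\cC_r$, with limit $D$.

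Let $F$ be the union of the fibres through $\cC_1$. Lemma~\ref{fibre} gives $\cC_1\subset F\subset\cC_2$. Let $\Omega_D$ be the event that $U\le n^{1/3}$ and that the heavy atoms, ordered by location, lie in $F$. The events $\Omega_D$ are disjoint. By Lemma~\ref{least}, \eqref{narrow} and \eqref{remainder}, their union contains $G_n\cap\{\cH\le(\Lambda+\eta_n)v_n\}$, so its complement is negligible.

It now suffices to work conditionally on an $\Omega_D$ with $\Pi_n(\Omega_D)\ge\exp(-L^{2/5})$. For such a $D$, \eqref{integrate} gives $\nu^k(F)\ge c\delta^mZ_n\exp(-L^{2/5})$. Combining this with \eqref{slow} and $\nu(x>L^2)\le\alpha e^{-L^2}$, we get
\begin{equation}\label{same}
\nu^k(\cC_3)/\nu^k(\cC_1)\to1 .
\end{equation}

\emph{Step 2: the mass that the heavy atoms put outside $S$.} For fixed real $s$, let $\Psi_s$ multiply every $\tau_i$ by $e^{-s/L}$ and leave the other coordinates of the configuration unchanged. This map preserves $\sigma$, the weights, the unsplit locations and the $z_i$. It multiplies $\xi_i-\xi_i^*$ by $e^{s/(2L)}$ for a split atom, and so moves that location by $o(1/L)$.

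On $\cC_2$, the quantities $\tau_i(B-\xi_i)^2$, $\tau_i(\xi_i-A)^2$ and $\tau_iQ(\xi_i)$ are therefore multiplied by $1-\{s+o(1)\}/L$. By Lemmas~\ref{least} and~\ref{kernel}(d), the total energy changes by $-s\bar\Lambda+o(1)$, and each $x_i$ is multiplied by $e^{s+o(1)}$. Applying this with $s$ and $-s$ gives $\cC_1\subset\Psi_s\cC_2\subset\cC_3$.

Put $X^1=\sum_ix_i$. By \eqref{same}, \eqref{density} and a change of variables,
\[
1+o(1)=\frac{\nu^k(\Psi_s\cC_2)}{\nu^k(\cC_2)}
=\int\exp\big\{s\bar\Lambda+o(1)-(e^{s+o(1)}-1)X^1\big\}\,d\nu^k(\cdot\mid\cC_2),
\]
with uniform error terms. Bound $e^{s+o(1)}$ between $e^{s-\epsilon}$ and $e^{s+\epsilon}$. Since $s$ and $\epsilon$ are arbitrary,
\[
\int e^{-tX^1}d\nu^k(\cdot\mid\cC_2)\to(1+t)^{-\bar\Lambda}\qquad\text{for every }t>-1 .
\]
Thus $X^1$ converges to $\Ga(\bar\Lambda,1)$ in law and in all moments. By \eqref{same}, this also holds under $\nu^k(\cdot\mid F)$.

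\emph{Step 3: the cell probabilities.} Condition on $\Omega_D$. By Lemma~\ref{fibre}, the light atoms and the fibre have joint density at most $1+o(1)$ with respect to the product of their laws under $P^*$ and $\nu^k(\cdot\mid F)$. Given both, $T$ has density at most $1+o(1)$ with respect to $\bigotimes_j\Ga(n_j,1)$. Along a fibre, $X^1$ is constant up to a factor $1+o(1)$. Finally, the light atoms converge in total variation to the full process $P^*$, for which $X\sim\Ga(\alpha,1)$.

It follows that the variables $(T_j-n_j)/\sqrt{n_j}$ and $X$ converge jointly to independent standard normal and $\Ga(\alpha+\bar\Lambda,1)$ variables. Since $p(j)=T_j/|W|$, $p(S^c)=X/|W|$ and $|W|=\sum_jT_j+X$, the weak limit in Theorem~\ref{bvm} follows.

The density bounds also give convergence of the conditional means of these variables. On \eqref{crude} the variables are $O(L^2)$, so negligible subsets of that event contribute $o(1)$ to the means. The complement of \eqref{crude} contributes $o(1)$ by the Cauchy--Schwarz inequality, because $|W|$ has second moment $O(n^2)$. By the independence of $P$ and $|W|$, we have $\hat p_n(j)=E(T_j)/(\alpha+n)$ and $\hat p_n(S^c)=E(X)/(\alpha+n)$, with expectations under $\Pi_n$. This proves Theorem~\ref{bvm}.

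\emph{Step 4: the clusters.} Given $W$, the observations are allocated independently. An observation equal to $j$ goes to the atom $(w,\theta)$ with probability $wp_\theta(j)/T_j$. On $\Omega_D$ we have $T_j/n_j\to1$, so each heavy atom receives at least $cn$ observations, except with exponentially small probability.

The total light weight is bounded in probability. By the Poisson approximation for rare independent events, the numbers of observations allocated to the light atoms are within $o(1)$, in total variation, of conditionally independent Poisson variables with means $w\{1-\ell(\theta)\}$. Their sum is bounded in probability. By Poisson thinning, the number of occupied light atoms has a Poisson limit with mean
\[
\int\big[1-e^{-w\{1-\ell(\theta)\}}\big]\,d\nu=\alpha\int\!\!\int_0^\infty\frac{e^{-w\ell(\theta)}-e^{-w}}{w}\,dw\,dP_0(\theta)=\alpha\mu .
\]
The large clusters thus correspond to the heavy atoms, and Lemma~\ref{least} completes the proof of Theorem~\ref{clusters}. \qed

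\subsection*{Proof of Corollary~\ref{hyper}}

We first bound the contribution of large $\alpha$. Let $q=P_0(\ell>1/2)\in(0,1)$ and $V=P(\ell>1/2)$, which has the beta law with parameters $\alpha q$ and $\alpha(1-q)$. Fix an integer $r>(m-1)/2+\bar\Lambda+2$ and put $\alpha_1=2r/q$. The likelihood divided by $\prod_j(n_j/n)^{n_j}$ is at most $(1-V/2)^n\le C(nV)^{-r}$. For $\alpha\ge\alpha_1$,
\[
EV^{-r}=\prod_{i=1}^r\frac{\alpha-i}{\alpha q-i}\le(2/q)^r .
\]
So these values of $\alpha$ contribute at most $Cn^{-r}\prod_j(n_j/n)^{n_j}$ to the marginal likelihood.

Now restrict to $\alpha\le\alpha_1$, and let $K$ be the number of clusters. By the Mecke formula, given $\alpha$ and the partition, the law of the occupied atoms of $W$ does not depend on $\alpha$. The unoccupied atoms form an independent gamma process with base measure $\alpha P_0$. The posterior is therefore obtained from the posterior at $\alpha=\alpha_1$ in two steps. First reweight by
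\[
\gamma_n(K)=\int_0^{\alpha_1}\Big(\frac{\alpha}{\alpha_1}\Big)^K\frac{\Gamma(\alpha)\Gamma(\alpha_1+n)}{\Gamma(\alpha_1)\Gamma(\alpha+n)}\,\Ga(\alpha;a_\alpha,b_\alpha)\,d\alpha .
\]
Then draw $\alpha$ from the normalized integrand and redraw the unoccupied atoms.

The function $\gamma_n$ is decreasing. For fixed $K\ge1$ the integrand is of order $n^{\alpha_1-\alpha}\alpha^{K+a_\alpha-2}$. Hence $\gamma_n(K)\asymp n^{\alpha_1}L^{-(K+a_\alpha-1)}$, and the conditional mean of $\alpha$ is $O(1/L)$. Under $\alpha_1$, the posterior probability of $K\le m$ is bounded below, by Theorem~\ref{clusters}. So the restricted marginal likelihood is $n^{\alpha_1}L^{O(1)}$ times the marginal likelihood at $\alpha_1$. This proves Theorem~\ref{evidence} with $\alpha=0$. It also shows that $\{\alpha>\alpha_1\}$ has posterior probability $O(n^{-2})$.

The reweighting increases probabilities by at most a power of $L$. The exceptional events in the preceding proof thus still contribute $o(1)$, both to probabilities and to means.

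Given $\Omega_D$, with $|D|=k$, the event $K<k$ is exponentially unlikely. By Steps 3 and 4 of the preceding proof, the event $K=k$ has limiting probability $e^{-\alpha_1\mu}>0$ and is asymptotically independent of $(T,X^1)$. Since $\gamma_n(k+1)/\gamma_n(k)\to0$, reweighting is asymptotically the same as conditioning on $K=k$. The reweighting density is bounded on $K\ge k$, so uniform integrability is preserved.

Finally, redrawing the unoccupied atoms changes $T$ by $O(1)$ in mean. Their new contribution to $X$ has mean at most the posterior mean of $\alpha$, which tends to zero. This gives Theorems~\ref{bvm} and~\ref{clusters} with $\alpha=0$, and Corollary~\ref{compare} follows as before. \qed

\end{document}
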